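# Iterating the residual bootstrap for Lasso estimators

Claude

*Autonomous unpublished manuscript*

## Abstract

When some regression coefficients are zero, the residual bootstrap distribution of the Lasso has a random limit. We ask whether iterating the bootstrap corrects this. Successive levels of resampling converge to a Markov chain, which we solve exactly when the least squares estimators of the zero coefficients are asymptotically uncorrelated. This covers every design with one zero coefficient. In that case iteration removes the error on average. After $k$ corrections, the mean of the limiting bootstrap measure is at total variation distance $\exp\{-(\kappa+o(1))\sqrt{2\log k}\}$ from the true limit law, with $\kappa$ explicit, and the corrected Lasso has local asymptotic bias at most $k^{-1+o(1)}$. Reaching bias $\varepsilon$ costs a mean squared error $\exp\{(\log 1/\varepsilon)^{1/2+o(1)}\}$, and the exponent $1/2$ is optimal among functions of the Lasso limit. For every design, the iterated bootstrap is inconsistent at each depth, and its worst-case bias grows exponentially along a subsequence.

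*AMS Subject Classification:* Primary: 62J07; Secondary: 62G09, 62E20, 60G50.

*Keywords and Phrases:* Bias correction; Iterated bootstrap; Random measure; Spitzer's identity.

## 1 Introduction

Suppose that

$$y_i=\mathbf x_i'\boldsymbol\beta_n+\epsilon_i,\qquad i=1,\dots,n,\tag{1.1}$$

with nonrandom $\mathbf x_i\in\mathbb R^p$, iid errors, and $\boldsymbol\beta_n=\boldsymbol\beta+n^{-1/2}\mathbf t$. The choice $\mathbf t=\mathbf 0$ gives the fixed parameter model. The Lasso of (Tib96) is

$$\hat{\boldsymbol\beta}_n=\operatorname*{argmin}_{\mathbf u}\sum_{i=1}^n(y_i-\mathbf x_i'\mathbf u)^2+\lambda_n\sum_{j=1}^p|u_j|.\tag{1.2}$$

For $\mathbf t=\mathbf 0$ and $\lambda_n\sim\lambda_0\sqrt n$, (KF00) showed that $\sqrt n(\hat{\boldsymbol\beta}_n-\boldsymbol\beta)$ converges in law to a vector $\mathbf T_\infty$, with distribution $G_\infty$. Chatterjee and Lahiri (CL10) proved that the residual bootstrap of (Fre81) converges instead to a random measure $\mu_\infty(\mathbf T_\infty,\cdot)$, and fails if $\lambda_0>0$ and some $\beta_j$ is zero. Thresholding restores pointwise consistency (CL11, DL19). See (GP23) for the local behavior of such remedies in related problems.

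The classical way to reduce a bootstrap error is to iterate (HM88). Iteration has been applied to the $m$ out of $n$ bootstrap (CLY05) and to asymptotically biased statistics (CGNZ24). For smooth functionals of a Gaussian mean, (KZ21) analyze it through a Markov "bootstrap chain", a viewpoint we borrow. Closest to our question are two studies of unlimited iteration for nonsmooth targets. (Shi08) uses Fourier filters to test nearly flat regions for a normal mean, and (JHW17) show that in the binomial model the bias tends to a Lagrange interpolation error, which can be very large. In these last three papers resampling is centered at an unbiased estimator. The Lasso is shrunk and thresholded afresh at every level, and we know of no analysis of unlimited iteration in that situation.

Our starting point is that the family $\mu_\infty(\mathbf t,\cdot)$ of (CL10) is the transition law of the iterated bootstrap. Under an orthogonality condition on the zero coefficients, we obtain the law at every level in closed form. It follows that iteration eventually removes the bias of both the Lasso and its bootstrap distribution. For arbitrary designs, we bound the unavoidable cost of removing the bias.

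Section 2 defines the method, Section 3 states the results, and Section 4 proves them.

## 2 Description of the iterated bootstrap

Put $\boldsymbol\beta_n^{(0)}=\hat{\boldsymbol\beta}_n$. Given the fit $\boldsymbol\beta_n^{(i)}$, sample $n$ times with replacement from its centered residuals and add these values to its fitted values. Applying (1.2) to the new responses gives $\boldsymbol\beta_n^{(i+1)}$. Let $\mathbf E_*$ denote expectation given the original data, and let $\hat G_{n,i}$ be the law of $\sqrt n(\boldsymbol\beta_n^{(i+1)}-\boldsymbol\beta_n^{(i)})$ given these data. The $k$-fold additive corrections of (HM88) are

$$\hat{\boldsymbol\beta}_n^{[k]}=\sum_{i=0}^k(-1)^i\binom{k+1}{i+1}\mathbf E_*\boldsymbol\beta_n^{(i)},\qquad \hat G_n^{[k]}=\sum_{i=0}^k(-1)^i\binom{k+1}{i+1}\hat G_{n,i}.\tag{2.1}$$

For $k=0$ they are the Lasso and its ordinary bootstrap distribution.

Write $A=\{j:\beta_j\ne0\}$ and $J=\{j:\beta_j=0\}$. With $\mathbf C$, $\lambda_0$ and $\sigma^2$ as in Theorem 3.1 below, define

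$$\Pi(\mathbf x)=\operatorname*{argmin}_{\mathbf v}\ (\mathbf v-\mathbf x)'\mathbf C(\mathbf v-\mathbf x)+\lambda_0\Big[\sum_{j\in A}v_j\operatorname{sgn}(\beta_j)+\sum_{j\in J}|v_j|\Big].$$

Let $\mathbf Z_1,\mathbf Z_2,\dots$ be iid $\mathbf N(\mathbf 0,\sigma^2\mathbf C^{-1})$. Under $\mathbf P_{\mathbf t}$, set

$$\Theta_0=\mathbf t,\qquad\Theta_{k+1}=\Pi(\Theta_k+\mathbf Z_{k+1}).\tag{2.2}$$

Completing the square in (3.3) of (CL10) shows that $\mu_\infty(\mathbf t,\cdot)$ is the law of $\Theta_1-\mathbf t$. In particular, $G_\infty=\mu_\infty(\mathbf 0,\cdot)$.

Let $Pf(\mathbf t)=\mathbf E_{\mathbf t}f(\Theta_1)$ and $\mathrm{id}(\mathbf t)=\mathbf t$. With $P$ acting on the first argument of $\mu_\infty$, define

$$f_k=\sum_{i=0}^k(I-P)^i\mathrm{id},\qquad G^{[k]}=\sum_{i=0}^k(I-P)^i\mu_\infty,$$

$$\mathbf B_k=Pf_k-\mathrm{id}=-(I-P)^{k+1}\mathrm{id},\qquad R_k=\mathbf E_{\mathbf 0}\|f_k(\Theta_1)\|^2.$$

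Note that $f_{k+1}=f_k-\mathbf B_k$.

## 3 Main results

**Theorem 3.1** (LIMIT OF THE ITERATED BOOTSTRAP). *Assume that*

(C.1) $\mathbf C_n=n^{-1}\sum_{i=1}^n\mathbf x_i\mathbf x_i'\to\mathbf C$, *a positive definite matrix;*

(C.2) $\lambda_n/\sqrt n\to\lambda_0\in(0,\infty)$, *and $J$ is nonempty;*

(C.3) *the errors are iid with mean zero and variance* $\sigma^2\in(0,\infty)$.

*Then, for each $k$, each $\mathbf t$ and each bounded continuous $\psi$,*

$$\Big(\sqrt n(\hat{\boldsymbol\beta}_n^{[k]}-\boldsymbol\beta_n),\ \int\psi\,d\hat G_n^{[k]}\Big)\xrightarrow{d}\Big(f_k(\Theta_1)-\mathbf t,\ \int\psi(\mathbf u)\,G^{[k]}(\Theta_1,d\mathbf u)\Big),$$

*where $\Theta_1$ has its law under $\mathbf P_{\mathbf t}$. The expectations also converge.*

Thus $\mathbf B_k(\mathbf t)$ is the asymptotic bias after $k$ corrections, and $R_k$ is the mean squared error of the limit at $\mathbf t=\mathbf 0$. We assume (C.1)–(C.3) from now on. The next three theorems also use

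(C.4) $(\mathbf C^{-1})_{ij}=0$ for distinct $i,j\in J$.

This holds automatically if $|J|=1$. In general it says that the irrelevant covariates are mutually orthogonal after regression on the relevant ones. Their correlations with the relevant covariates are unrestricted.

Let $\boldsymbol\rho=\mathbf C_{JA}\mathbf C_{AA}^{-1}\operatorname{sgn}(\boldsymbol\beta_A)$, the vector in the irrepresentable condition of (ZY06), with $\boldsymbol\rho=\mathbf 0$ if $A$ is empty. For $j\in J$, put

$$\tau_j=\sigma\sqrt{(\mathbf C^{-1})_{jj}},\quad\ell_j=\frac{\lambda_0\tau_j}{2\sigma^2},\quad a_j=-\ell_j(1+\rho_j),\quad b_j=\ell_j(1-\rho_j),$$

and $S_j(x)=(x-b_j)_+-(a_j-x)_+$.

**Theorem 3.2** (EXACT LAW AT EVERY LEVEL). *Assume (C.4) and $\mathbf t=\mathbf 0$. Let $k_1,k_2,\dots$ be the cycle lengths of a uniform random permutation of $k$ objects, and let $\xi_1,\xi_2,\dots$ be iid $N(0,1)$, independent of it. The variables $\Theta_{k,j}$, $j\in J$, are independent, and*

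$$\Theta_{k,j}\overset d=\tau_j\sum_r k_r\,S_j\big(\xi_r/\sqrt{k_r}\big).$$

*In particular,*

$$\mathbf E_{\mathbf 0}(\Theta_{k,j}-\Theta_{k-1,j})=\tau_j\,\mathbf E S_j(\xi_1/\sqrt k).\tag{3.1}$$

The right side of (3.1) is the asymptotic bias that the Lasso would have with error variance $\sigma^2/k$. For example, the ordinary bootstrap estimate of bias is, on average, the correct bias for a model with *half* the error variance. Theorem 3.2 is a two-sided form of Spitzer's identity (Spi56), which is the case $a_j=-\infty$.

**Theorem 3.3** (BIAS OF THE BOOTSTRAP DISTRIBUTION). *Assume (C.4), and let $\kappa=(2/\pi)\min_{j\in J}\ell_j$. There is a constant $K$ such that, for all large $k$,*

$$K^{-1}e^{-\kappa\sqrt{2\log k}}\le\big\|\mathbf E_{\mathbf 0}G^{[k]}(\Theta_1,\cdot)-G_\infty\big\|_{TV}\le(\log k)^Ke^{-\kappa\sqrt{2\log k}}.$$

So the corrected random measure becomes unbiased for $G_\infty$, uniformly over Borel sets. The constant $\kappa$ does not involve $\boldsymbol\rho$, and no irrepresentable condition is needed. For the point estimator, convergence is much faster.

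**Theorem 3.4** (BIAS OF THE CORRECTED LASSO). *Assume (C.4).*

(a) *For $j\in J$, as $k\to\infty$,*

$$B_{k,j}(\mathbf 0)=\frac{\tau_j\ell_j^2\rho_j+o(1)}{\sqrt2\,\pi\,k(\log k)^{3/2}}.$$

*For $k\ge1$, the other components are $\mathbf B_{k,A}=-\mathbf C_{AA}^{-1}\mathbf C_{AJ}\mathbf B_{k,J}$.*

(b) *There is a constant $K$ such that, for all $\mathbf t$ and $k\ge3$,*

$$\|\mathbf B_k(\mathbf t)\|\le k^{-1}e^{K\|\mathbf t\|+K\sqrt{\log k}\,\log\log k},\qquad R_k\le e^{K\sqrt{\log k}\,\log\log k}.$$

The last theorem holds for every design.

**Theorem 3.5** (THE COST OF ITERATION). *Put $\phi(x)=(\log x/\log\log x)^{1/2}$. There is a constant $K$ for which the following hold.*

(a) *For all small $\varepsilon$, every measurable $g$ with $\sup_{\|\mathbf t\|\le1}\|\mathbf E_{\mathbf t}g(\Theta_1)-\mathbf t\|\le\varepsilon$ satisfies $\mathbf E_{\mathbf 0}\|g(\Theta_1)\|^2\ge e^{\phi(1/\varepsilon)/K}$.*

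(b) *For all large $k$, $\max_{i\le k}R_i\ge e^{\phi(k)/K}$.*

(c) $\limsup_{k\to\infty}\big(\sup_{\mathbf t}\|\mathbf B_k(\mathbf t)\|\big)^{1/k}>1$.

(d) *If $j\in J$ and $t_j\ne0$, the hyperplane $\{\mathbf u:u_j=-t_j\}$ has $G_\infty$-measure zero, but its $G^{[k]}(\mathbf t,\cdot)$-measure is $(k+1)\mathbf P_{\mathbf t}(\Theta_{1,j}=0)>0$. Hence $\hat G_n^{[k]}$ is inconsistent for every $k$.*

Under (C.4), Theorem 3.4 shows that $\varepsilon^{-1-o(1)}$ corrections give local bias at most $\varepsilon$, with mean squared error at most $\exp\{(\log1/\varepsilon)^{1/2+o(1)}\}$. By (a), no function of the Lasso limit achieves a smaller exponent than $1/2$. This quantifies, for the Lasso, the principle of (DS89) that variances diverge when one approaches an unattainable unbiased estimator. Part (c) shows that the convergence in Theorem 3.4, although uniform on compact sets, cannot be uniform in $\mathbf t$.

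**Remark:** Part (a) does not constrain least squares or the debiased Lasso (ZZ14). Those estimators use the inner products of the residuals with the covariates, which residual resampling discards. All our rates are for $n\to\infty$ followed by $k\to\infty$, and they concern additive correction, not calibration of coverage. We do not know whether the bias still tends to zero without (C.4).

## 4 Proofs

We write $K$ for positive constants that depend only on the model and may change from line to line. Also, $\iota=\sqrt{-1}$, $\Phi$ is the standard normal distribution function, and $\xi\sim N(0,1)$. The optimality conditions for $\mathbf v=\Pi(\mathbf x)$ are

$$2\mathbf C(\mathbf x-\mathbf v)=\lambda_0\mathbf e,\tag{4.1}$$

where $\mathbf e_A=\operatorname{sgn}(\boldsymbol\beta_A)$ and, for $j\in J$, $|e_j|\le1$ with $e_j=\operatorname{sgn}(v_j)$ if $v_j\ne0$.

**Lemma 4.1.** *Let $\bar{\mathbf x}=\mathbf x_A+\mathbf C_{AA}^{-1}\mathbf C_{AJ}\mathbf x_J$. Then $\bar\Theta_k$ is a Gaussian random walk with constant drift, independent of $(\Theta_{k,J})_{k\ge0}$. On some nonempty open set, $\Pi(\mathbf x)$ depends only on $\bar{\mathbf x}$. Under (C.4), the sequences $\Theta_{k,j}/\tau_j$, $j\in J$, are independent Markov chains with transitions $x\mapsto S_j(x+\xi)$.*

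*Proof of Lemma 4.1.* Let $\mathbf D=[(\mathbf C^{-1})_{JJ}]^{-1}$. Then $\mathbf x'\mathbf C\mathbf x=\bar{\mathbf x}'\mathbf C_{AA}\bar{\mathbf x}+\mathbf x_J'\mathbf D\mathbf x_J$, so $\bar{\mathbf Z}_k$ and $\mathbf Z_{k,J}$ are independent. The penalty equals

$$\lambda_0\big[\operatorname{sgn}(\boldsymbol\beta_A)'\bar{\mathbf v}-\boldsymbol\rho'\mathbf v_J+\|\mathbf v_J\|_1\big].$$

The minimization therefore separates, and $\bar{\mathbf v}-\bar{\mathbf x}$ is constant. Also, $\mathbf v_J=\mathbf 0$ whenever $\|2\mathbf D\mathbf x_J+\lambda_0\boldsymbol\rho\|_\infty<\lambda_0$. Under (C.4), $\mathbf D=\operatorname{diag}(\sigma^2/\tau_j^2)$ and $v_j=\tau_jS_j(x_j/\tau_j)$. $\square$

The next two lemmas concern one such scalar chain. Fix $a<b$ and $S(x)=(x-b)_+-(a-x)_+$, and let $\theta_{k+1}=S(\theta_k+\xi_{k+1})$. For $\theta_0=0$, let $\nu_k$ and $\pi_k$ be the laws of $\theta_k$ and $\theta_{k+1}-\theta_k$.

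Let $\operatorname{Exp}$ denote the convolution exponential of measures, and let $\gamma_c=N(-c,1)$. For $|s|<1$, set

$$L_c=\sum_{j\ge1}\frac{s^j}j\gamma_c^{*j},\qquad\alpha(s)=\sum_{j\ge1}\frac{s^j}j\big[\Phi(b\sqrt j)-\Phi(a\sqrt j)\big].$$

Let $L_c^+$ and $L_c^-$ be the restrictions of $L_c$ to $(0,\infty)$ and $(-\infty,0)$. Then

$$\delta_0-s\gamma_c=\operatorname{Exp}(-L_c),\qquad(L_b^++L_a^-)(\mathbb R)=-\log(1-s)-\alpha(s).\tag{4.2}$$

Finally, put $N^-=\operatorname{Exp}(L_b^--L_a^-)$ and $N^+=\operatorname{Exp}(L_a^+-L_b^+)$.

**Lemma 4.2** (FACTORIZATION). *For $|s|<1$,*

$$M_s:=\sum_{k\ge0}s^k\nu_k=e^{\alpha(s)}\operatorname{Exp}(L_b^++L_a^-),\tag{4.3}$$

$$F_t(s):=\sum_{k\ge0}s^k\frac d{dt}\mathbf E_t\theta_k=\frac{e^{-\alpha(s)}}{1-s}\big[N^-((-t,\infty))+N^+((-\infty,-t])\big].\tag{4.4}$$

The proof adapts the Wiener–Hopf argument of (Wen58). The operator $Q$ in it propagates the densities of an oscillating random walk, for which factorization goes back to (Kem74); see also (Vys24).

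*Proof of Lemma 4.2.* The series $M_s$ is the unique finite complex measure satisfying

$$M=\delta_0+s\,(M*\gamma_0)\circ S^{-1},$$

because the right side is a contraction. The measure $(M*\gamma_0)\circ S^{-1}$ agrees with $M*\gamma_b$ on $(0,\infty)$ and with $M*\gamma_a$ on $(-\infty,0)$.

Take $M$ to be the right side of (4.3). By (4.2), $(\delta_0-s\gamma_b)*M=e^\alpha\operatorname{Exp}(L_a^--L_b^-)$, which vanishes on $(0,\infty)$. Similarly, $(\delta_0-s\gamma_a)*M$ vanishes on $(-\infty,0)$. So the equation holds away from $0$. It holds at $0$ because both sides have total mass $1/(1-s)$.

For Lipschitz $f$, we have $(Pf)'=Qf'$, where

$$Qg(t)=\int_{t+x>0}g(t+x)\,\gamma_b(dx)+\int_{t+x<0}g(t+x)\,\gamma_a(dx).$$

Thus $F_t(s)=(I-sQ)^{-1}1(t)$, the inverse being taken on bounded functions. Let $g(t)$ be the bracket in (4.4). Its first term vanishes for $t\le0$ and its second for $t>0$. Hence

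$$(g-sQg)(t)=[(\delta_0-s\gamma_b)*N^-]((-t,\infty))+[(\delta_0-s\gamma_a)*N^+]((-\infty,-t]).$$

Both measures here equal $\operatorname{Exp}(-L_b^+-L_a^-)$. The sum is therefore its total mass, $(1-s)e^\alpha$, and (4.4) follows. $\square$

High order differences of these sequences are governed by large $|s|$. Fix $\delta>0$ with $(1-\delta)^{-p}\le1.1$ and $p\delta\le\pi/4$. Let

$$\mathcal D=\mathbb C\setminus\{1-\delta+re^{\iota\vartheta}:r>0,\ |\vartheta|<\delta\},\qquad\omega=\omega(s)=\sqrt{2\log(e^2+|s|)}.$$

Also put $d=|a|+|b|+1$ and $\kappa_0=(b-a)/\pi$.

**Lemma 4.3.** *The functions $\alpha(s)$, $F_t(s)$ and $H(s)=\sum_ks^k\pi_k$ extend holomorphically to $\mathbb C\setminus[1,\infty)$, the last in total variation norm. Uniformly on $\mathcal D$,*

(i) $\alpha(s)=-\kappa_0\omega+O(1/\omega)$;

(ii) $|F_t(s)|\le e^{d|t|}\omega^{K\omega}/(1+|s|)$;

(iii) $\|H(s)\|_{TV}\le\omega^Ke^{-\kappa_0\omega}$.

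*Proof of Lemma 4.3.* For $c\in[a,b]$ and real $v$, put $z=se^{-(c^2+v^2)/2}$ and $q=z/(1-z)$. The density of $\gamma_c^{*j}$ is

$$\frac{e^{-cx}}\pi\int_0^\infty\cos(vx)\,e^{-j(c^2+v^2)/2}dv.$$

So $L_c$ has density $l_c(x)=e^{-cx}h_c(x)$, and $\sum_{j\ge1}s^j\gamma_c^{*j}$ has density $U_c(x)$, where

$$h_c(x)=-\frac1{2\pi}\int_{\mathbb R}e^{-\iota vx}\log(1-z)\,dv,\qquad U_c(x)=\frac{e^{-cx}}\pi\int_0^\infty q\cos(vx)\,dv.\tag{4.5}$$

Termwise differentiation in $c$ gives

$$\alpha=\int_a^bU_c(0)\,dc,\qquad l_b(x)-l_a(x)=\int_a^bU_c'(x)\,dc.\tag{4.6}$$

With the principal logarithm, these formulas continue holomorphically to the slit plane.

The set $\mathcal D$ is star-shaped about $0$. Thus $s\in\mathcal D$ implies $z\in\mathcal D$, and so $|1-z|\ge(1+|z|)/K$. Consequently,

$$|q|+|\arg(1-z)|\le K\min(1,|z|),\qquad|1+q|\le\frac K{1+|z|},\qquad|\partial_vq|\le\frac{K|v||z|}{(1+|z|)^2}.\tag{4.7}$$

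(i) For large $|s|$, let $v_0=(2\log|s|-c^2)^{1/2}=\omega+O(1/\omega)$. By (4.7), $|q+\mathbf 1(v<v_0)|\le Ke^{-v_0|v-v_0|/2}$ for $v\ge0$. Hence $\int_0^\infty q\,dv=-\omega+O(1/\omega)$, and (4.6) gives (i).

(ii) Split the range at $v=\omega$ and use (4.7) with $\partial_v|z|=-v|z|$. This gives

$$\int_0^\infty\big(|q|+|\partial_v(vq)|\big)dv\le K\omega,\qquad\int_0^\infty v|q|\,dv\le K\omega^2.$$

Bounding $\int vq\sin(vx)\,dv$ both directly and by parts, we get

$$|U_c'(x)|\le Ke^{-cx}\omega\,[1+\min(\omega,1/|x|)].$$

By (4.6), $\int e^{-d|x|}|l_b-l_a|\,dx\le K\omega\log\omega$. The norm $\|N\|_d=\int e^{-d|x|}|N|(dx)$ is submultiplicative on either half-line. So $N^\pm$ extend holomorphically in this norm, with $\|N^\pm\|_d\le\omega^{K\omega}$. The bracket in (4.4) involves only $[-|t|,|t|]$, and (ii) follows using (i).

(iii) Put $c_0=(a+b)/2$, $\ell=(b-a)/2$ and

$$\Lambda(x)=e^{-\ell|x|}\big[h_b(x)\mathbf 1(x>0)+h_a(x)\mathbf 1(x<0)\big].$$

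Exponential tilting commutes with convolution. Hence $M_s(dx)=e^{\alpha-c_0x}\operatorname{Exp}(\Lambda)(dx)$, which continues $M_s$ holomorphically in $\|\cdot\|_d$. By (4.5), $\|h_c\|_\infty\le K\omega^3$, and so $\|\Lambda\|_2\le K\omega^3$.

The positive half-line contributes to the Fourier transform $\hat\Lambda(y)$ a term with real part

$$-\frac1{2\pi}\int\frac{\ell\log|1-z|+(v-y)\arg(1-z)}{\ell^2+(v-y)^2}\,dv,\qquad c=b.$$

Here $-\log|1-z|\le K$. The function $\arg(1-z)$ is bounded and has $L^1$ norm at most $K\omega$. Splitting at $|v-y|=\omega$ bounds the display above by $K\log\omega$. The negative half-line is treated in the same way. Therefore $|e^{\hat\Lambda}-1|\le\omega^K|\hat\Lambda|$, and Plancherel's theorem gives $\|\operatorname{Exp}(\Lambda)-\delta_0\|_2\le\omega^K$. By Cauchy–Schwarz and (i),

$$\|M_s\|_d\le\omega^Ke^{-\kappa_0\omega}.\tag{4.8}$$

For $|s|<1$, the recursion for $\nu_k$ gives $M_s((0,\infty))=s\int\Phi(t-b)M_s(dt)$. Equivalently,

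$$M_s((0,\infty))=\frac s{1-s}\int\big[\Phi(t-b)-\mathbf 1(t>0)\big]M_s(dt).$$

This integrand has Gaussian tails. Thus $M_s([-x,\infty))$ also extends holomorphically, with modulus at most $Ke^{d|x|}\|M_s\|_d$ on $\mathcal D$.

Let $\Delta(x)=\Phi(x+b)-\Phi(x+a)$. From the definition of $S$,

$$\pi_k((-\infty,x])=\Phi(x+a)+\Delta(x)\,\nu_k([-x,\infty)).\tag{4.9}$$

So $H(s)$ has distribution function $\Phi(x+a)/(1-s)+\Delta(x)M_s([-x,\infty))$. Since $\Delta$ and $\Delta'$ have Gaussian tails, the product rule shows that $H$ extends in total variation, with norm at most $|1-s|^{-1}+K\|M_s\|_d$. Now apply (4.8). $\square$

We extract coefficients by contour integration, as in singularity analysis (FO90). Let $\Gamma$ be the positively oriented boundary of $\mathcal D$. Lemma 4.3 allows Cauchy's formula for $H$ and $F_t$ to be written on $\Gamma$; for instance,

$$\pi_i=\frac1{2\pi\iota}\int_\Gamma H(s)\,s^{-i-1}ds,\qquad i\ge0.\tag{4.10}$$

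If $z$ is the reciprocal of a product of at most $p$ points of $\Gamma$, then $|z|\le1.1$ and $|\arg z|\le\pi/4$. Hence $|1-z|^2\le1-(\sqrt2-1.1)|z|$, and

$$|1-z|\le e^{-|z|/7}.\tag{4.11}$$

The final lemma concerns an arbitrary design.

**Lemma 4.4.** *Let $V^2=\mathbf E_{\mathbf 0}\|g(\Theta_1)\|^2<\infty$, and let $\varepsilon$ be the $L^2$ norm of $Pg-\mathrm{id}$ on the unit ball. For all integers $m\ge K$,*

$$1\le m^{Km^2}\varepsilon+e^{-m}V.$$

*Proof of Lemma 4.4.* Write $\mathbf x=\sigma\mathbf C^{-1/2}\mathbf y$ and $\mathbf t=\sigma\mathbf C^{-1/2}\mathbf w$. Fix $j\in J$ and put $u(\mathbf y)=g_j(\Pi(\mathbf x))-x_j$. We work in $L^2(\varphi)$, where $\varphi$ is the standard normal density on $\mathbb R^p$. Then $\|u\|\le V+K$. In terms of the orthonormal Hermite coefficients $u_{\mathbf r}$,

$$Pg_j(\mathbf t)-t_j=\sum_{\mathbf r}u_{\mathbf r}\mathbf w^{\mathbf r}/\sqrt{\mathbf r!}.$$

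Fix a cube about $\mathbf 0$ on which $\|\mathbf w\|\le1$ and $\|\mathbf t\|\le1$. There, by Cauchy–Schwarz, the terms of degree above $2M$ sum to at most $\|u\|/\sqrt{(2M)!}$ in modulus. By expansion in Legendre polynomials, the coefficient vector of a polynomial of degree $2M$ has norm at most $K^M$ times its $L^2$ norm on the cube. Hence the projection of $u$ on degrees at most $M$ satisfies

$$\|u_{\le M}\|\le K^M\big(M^{M/2}\varepsilon+M^{-M/2}\|u\|\big).\tag{4.12}$$

By Lemma 4.1, there is a ball on which $\partial u=-1$, where $\partial$ is the directional derivative that increases $x_j$ at unit rate and keeps $\bar{\mathbf x}$ fixed. We test this identity against an Ehrenpreis cutoff. Convolve a fixed smooth bump with $2m+1$ mollifiers of radius $1/(Km)$. This gives a probability density $\chi$, supported in the ball, with $\|D^{\mathbf r}\chi\|_\infty\le K(Km)^{|\mathbf r|}$ for $|\mathbf r|\le2m+1$.

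Put $\psi=(\partial\chi)/\varphi$, so that $\langle u,\psi\rangle=1$. Leibniz's rule and Cauchy's estimates for $1/\varphi$ give $\|D^{\mathbf r}\psi\|_\infty\le(Km)^{|\mathbf r|+1}$ for $|\mathbf r|\le2m$.

The operator $\mathcal N=-\nabla^2+\mathbf y\cdot\nabla$ multiplies Hermite polynomials by their degree, and $D^{\mathbf r}\mathcal N=(\mathcal N+|\mathbf r|)D^{\mathbf r}$. Induction yields $\|\mathcal N^m\psi\|\le(K_1m)^{2m+1}$ for a constant $K_1$. With $M=\lceil(eK_1m)^2\rceil$, we obtain

$$\|\psi_{>M}\|\le M^{-m}\|\mathcal N^m\psi\|\le K_1me^{-2m}.$$

Thus $1\le Km\|u_{\le M}\|+Kme^{-2m}\|u\|$. For large $m$, the lemma follows from (4.12) and $\|u\|\le V+K$. $\square$

*Proof of Theorem 3.1.* Regard one round of sampling and fitting as a Markov step on pairs $(\boldsymbol\theta,F)$. It generates data with coefficient $\boldsymbol\beta+n^{-1/2}\boldsymbol\theta$ and centered error law $F$. It returns the new Lasso estimate on the same scale, together with the empirical law of the centered residuals. Let $F_0$ be the law of $\epsilon_1$. Started at $(\mathbf t,F_0)$, step $i+1$ produces $\boldsymbol\beta_n^{(i)}$.

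Suppose that $\boldsymbol\theta_n\to\boldsymbol\theta$ and that $F_n\to F_0$ in the Mallows metric $d_2$. We claim that the output of one step from $(\boldsymbol\theta_n,F_n)$ converges in law to $(\Pi(\boldsymbol\theta+\mathbf Z_1),F_0)$.

Take iid pairs $(\epsilon_{n,i},\epsilon_i)$ attaining $d_2(F_n,F_0)$, and let $\mathbf W_n=n^{-1/2}\sum\mathbf x_i\epsilon_{n,i}$. Replacing $\epsilon_{n,i}$ by $\epsilon_i$ changes $\mathbf W_n$ by $o(1)$ in $L^2$. Condition (C.1) gives $\max_{i\le n}\|\mathbf x_i\|=o(\sqrt n)$, so Lindeberg's theorem yields $\mathbf W_n\xrightarrow{d}\mathbf C\mathbf Z_1$. The increment $\mathbf u_n$ of the first component minimizes

$$\mathbf u'\mathbf C_n\mathbf u-2\mathbf u'\mathbf W_n+\lambda_n\big(\|\boldsymbol\beta+n^{-1/2}(\boldsymbol\theta_n+\mathbf u)\|_1-\|\boldsymbol\beta+n^{-1/2}\boldsymbol\theta_n\|_1\big).$$

These convex functions converge to a strictly convex function minimized at $\Pi(\boldsymbol\theta+\mathbf Z_1)-\boldsymbol\theta$. Their minimizers therefore converge, as in (KF00). The new centered residuals differ from the $\epsilon_i$ by $o_p(1)$ in empirical mean square, and the empirical law of the $\epsilon_i$ tends to $F_0$ in $d_2$. This proves the claim.

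The optimality conditions give $\|\mathbf u_n\|\le K(1+\|\mathbf W_n\|)$. Hence $\mathbf E\|\mathbf u_n\|^2$ and the expected residual variance are both at most $K(1+\operatorname{Var}F_n)$. Second moments therefore stay bounded over any fixed number of steps.

By induction and the extended continuous mapping theorem, the first $k+1$ steps from any such $(\boldsymbol\theta_n,F_n)$ converge to (2.2), in law and in their means. Apply that theorem once more to the random output of the first step. Jointly in $i\le k$,

$$\sqrt n(\mathbf E_*\boldsymbol\beta_n^{(i)}-\boldsymbol\beta)\xrightarrow{d}P^i\mathrm{id}(\Theta_1),\qquad\hat G_{n,i}\xrightarrow{d}P^i\mu_\infty(\Theta_1,\cdot).$$

Since $\sum_{i\le k}(-1)^i\binom{k+1}{i+1}P^i=\sum_{i\le k}(I-P)^i$, the stated limit follows. The second moment bounds give convergence of the expectations. $\square$

*Proof of Theorem 3.2.* By Lemma 4.1, it suffices to treat the scalar chain. Let $\eta_j$ be the law of $jS(\xi/\sqrt j)$. Then (4.3) reads $M_s=\operatorname{Exp}(\sum_js^j\eta_j/j)$. Thus $\nu_k$ is the mixture of the laws $\eta_1^{*m_1}*\cdots*\eta_k^{*m_k}$, over $\sum jm_j=k$, with weights $\prod_j(j^{m_j}m_j!)^{-1}$. These weights are the probabilities of the cycle types. The expected number of cycles of length $j\le k$ is $1/j$, which gives (3.1). $\square$

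*Proof of Theorem 3.3.* The signed measure in question is $-(I-P)^{k+1}\mu_\infty(\mathbf 0,\cdot)$. Replacing $k+1$ by $k$ does not affect the claim. By Lemma 4.1, we must estimate

$$D_k=\Big\|\sum_{i=0}^k(-1)^i\binom ki\bigotimes_{j\in J}\pi_i^{(j)}\Big\|_{TV},$$

where $\pi_i^{(j)}$ corresponds to $(a_j,b_j)$. Note that $\kappa=\min_j(b_j-a_j)/\pi$. With $\omega_j=\omega(s_j)$, (4.10) and Lemma 4.3(iii) give

$$D_k\le K\int_{\Gamma^{|J|}}\Big|1-\prod_js_j^{-1}\Big|^k\prod_j\omega_j^Ke^{-\kappa\omega_j}\frac{|ds_j|}{|s_j|}.$$

On each ray, $|ds_j|/|s_j|\le K\omega_j\,d\omega_j$. By (4.11), the region $\prod|s_j|\le k/\log k$ contributes $O(k^{-1/7})$. On its complement,

$$\sum_j\omega_j\ge\Big(\sum_j\omega_j^2\Big)^{1/2}\ge\sqrt{2\log(k/\log k)}=\sqrt{2\log k}-o(1).$$

That region contributes at most $(\log k)^Ke^{-\kappa\sqrt{2\log k}}$, proving the upper bound.

For the lower bound, take a coordinate with $\kappa_0=\kappa$. By (4.9), $\pi_i(\{0\})=\Delta(0)\nu_i(\{0\})$, and by (4.3), $M_s(\{0\})=e^{\alpha(s)}$. Hence $D_k\ge\Delta(0)|I_k|$, where

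$$I_k=\frac1{2\pi\iota}\int_{\Gamma_k}(1-1/s)^ke^{\alpha(s)}\frac{ds}s$$

and $\Gamma_k$ bounds $\mathcal D\cap\{|s|\le k\}$.

By Lemma 4.3(i), $e^{\alpha(s)+\kappa\omega(k)}$ has modulus at most $Kk/|s|$ on $\Gamma_k$. For each $\eta>0$, it tends to $1$ uniformly on the part where $|s|\ge\eta k$, and there $|1-1/s|^k\le e$. By (4.11), the remaining part contributes at most $Ke^{-1/(7\eta)}$ to $e^{\kappa\omega(k)}I_k$, and likewise to

$$\frac1{2\pi\iota}\int_{\Gamma_k}(1-1/s)^k\frac{ds}s=1.$$

Letting $k\to\infty$ and then $\eta\to0$ gives $I_k\sim e^{-\kappa\omega(k)}\sim e^{-\kappa\sqrt{2\log k}}$. $\square$

*Proof of Theorem 3.4.* Since $\bar\Theta_k$ has constant drift, $\bar{\mathbf B}_k=\mathbf 0$ for $k\ge1$. This is the formula for $\mathbf B_{k,A}$. It remains to study the bias $B_k$ of the scalar chain and rescale by $\tau_j$.

For $x>0$ and real $c$,

$$\mathbf E(\xi/\sqrt x-c)_+=(-c)_++\frac1{2\pi}\int_0^\infty e^{-xu}\frac{\sqrt{(2u-c^2)_+}}u\,du.$$

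Indeed, both sides tend to $(-c)_+$ as $x\to\infty$, and both have derivative $-e^{-c^2x/2}/(2\sqrt{2\pi}\,x^{3/2})$. Taking $k$-th differences in (3.1) gives, for $k\ge1$,

$$B_k(0)=\int_0^\infty e^{-u}(1-e^{-u})^kW(u)\,du,\qquad W(u)=\frac{\sqrt{(2u-b^2)_+}-\sqrt{(2u-a^2)_+}}{2\pi u}.$$

Here $|W(u)|\le Ku^{-1/2}$, and $u^{3/2}W(u)\to(a^2-b^2)/(4\sqrt2\,\pi)$ as $u\to\infty$. The range $u\le\frac12\log k$ contributes $O(e^{-\sqrt k})$. Moreover, $(k+1)e^{-u}(1-e^{-u})^k$ is the density of the maximum of $k+1$ standard exponentials, and this maximum divided by $\log k$ tends to $1$ in probability. Since $a_j^2-b_j^2=4\ell_j^2\rho_j$, bounded convergence proves (a).

Cauchy's formula gives

$$B_k'(t)=-\frac1{2\pi\iota}\int_\Gamma(1-1/s)^{k+1}F_t(s)\frac{ds}s.$$

By Lemma 4.3(ii) and (4.11),

$$|B_k'(t)|\le Ke^{d|t|}\int_{1-\delta}^\infty e^{-k/(7r)}\omega(r)^{K\omega(r)}\frac{dr}{r^2}\le\frac{Ke^{d|t|}}k\,\omega(k)^{K\omega(k)}.\tag{4.13}$$

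For $r\le k$, the last step uses monotonicity of $\omega$. For $r>k$, it uses that $r^{-1/2}\omega(r)^{K\omega(r)}$ is eventually decreasing.

Integrating (4.13) from $0$ and using (a) proves the bias bound in (b). The bound on $R_k$ follows because $f_k=\mathrm{id}-\sum_{i<k}\mathbf B_i$ and $\Theta_1$ has Gaussian tails. $\square$

*Proof of Theorem 3.5.* (a) Apply Lemma 4.4 with $m$ equal to the integer part of a sufficiently small multiple of $\phi(1/\varepsilon)$. The first term there is at most $1/2$, so $V\ge e^m/2$.

(b) Take $g=k^{-1}\sum_{i<k}f_i$. Then $Pg-\mathrm{id}=(f_0-f_k)/k$. By (4.1), $\Pi^{-1}$ is a translation on each region where the coordinates in $J$ have fixed nonzero signs. Hence the law of $\Theta_1$ under $\mathbf P_{\mathbf 0}$ dominates a multiple of Lebesgue measure on the unit ball. Lemma 4.4 now gives

$$1\le\big(Km^{Km^2}/k+e^{-m}\big)\max_{i\le k}R_i^{1/2}.$$

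Take $m$ to be the integer part of a small multiple of $\phi(k)$.

(c) Fix $j\in J$ and let $t_i\to+\infty$ for all other $i\in J$. With probability tending to one, the first $k+1$ steps of (2.2) then agree with those of the chain in which these indices belong to $A$, with positive signs. By (4.1), the increments are bounded by $\|\mathbf Z_i\|+K$, so the biases converge. It therefore suffices to treat the scalar chain. After a reflection, we may assume that $b>0$.

Choose $0<\eta<\min(b,b-a)$, and put

$$\zeta_0=b-\eta+\iota\pi/\eta,\qquad s=e^{b\zeta_0-\zeta_0^2/2},\qquad w=\frac s{s-1}.$$

Then $s<0$ and $0<w<1$. We show that $\sum_kw^k\|B_k\|_\infty=\infty$, which implies (c).

Suppose not. Then $Y(t)=\sum_kw^k(I-P)^k\mathrm{id}(t)$ differs from $t$ by a bounded function. Also, $Y'(t)=(1-s)F_t(s)$. For small $w$ this is a geometric series identity, and it extends to $|w|<1$ by (4.13) and analyticity. Integration by parts shows that

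$$\Psi(\zeta)=e^{\alpha(s)}\zeta\int_0^\infty e^{-\zeta t}Y'(t)\,dt$$

extends holomorphically to $\operatorname{Re}\zeta>0$.

Write $\tilde L_c^\pm(\zeta)=\int e^{\zeta x}L_c^\pm(dx)$. By (4.5), $h_c$ is a Schwartz function. So $\tilde L_c^-$ is holomorphic for $\operatorname{Re}\zeta>c$, $\tilde L_c^+$ is holomorphic for $\operatorname{Re}\zeta<c$, and both are continuous up to the boundary. By (4.4), $\Psi=\exp(\tilde L_b^--\tilde L_a^-)$ for large $\operatorname{Re}\zeta$, and hence for $\operatorname{Re}\zeta\ge b$.

On the line $\operatorname{Re}\zeta=b$, Fourier inversion in (4.5) gives $\tilde L_b^++\tilde L_b^-=-\log(1-se^{\zeta^2/2-b\zeta})$. On that line, therefore,

$$\big(1-se^{\zeta^2/2-b\zeta}\big)\Psi(\zeta)=\exp\big(-\tilde L_b^+(\zeta)-\tilde L_a^-(\zeta)\big).$$

Both sides are holomorphic in the strip $\max(a,0)<\operatorname{Re}\zeta<b$ and continuous up to its right edge. By the reflection principle, they agree throughout the strip. At $\zeta_0$ the left side vanishes and the right side does not, a contradiction.

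(d) Fix the signs of the coordinates of $\mathbf v=\Pi(\mathbf x)$ in $J$, with $v_j\ne0$. By (4.1), $v_j$ is then an affine function of $\mathbf x$ with coefficient one on $x_j$. So, from any starting point, $\Theta_{1,j}$ has no atom other than $0$. In particular, the hyperplane is $G_\infty$-null. The atom at $0$ has mass strictly between $0$ and $1$, by the proofs of Lemma 4.1 and part (b).

For $i\ge1$, the event $\Theta_{i+1,j}-\Theta_{i,j}=-t_j$ thus forces $\Theta_{i+1,j}=0$, up to a null set. Then $\Theta_{i,j}=t_j\ne0$, which has probability zero. Hence only the term $i=0$ of

$$G^{[k]}=\sum_{i=0}^k(-1)^i\binom{k+1}{i+1}P^i\mu_\infty$$

charges the hyperplane, and it gives the stated mass. Since $\mathbf P_{\mathbf 0}(\Theta_{1,j}\ne0)>0$, we have $G^{[k]}(\Theta_1,\cdot)\ne G_\infty$ with positive probability. Inconsistency follows from Theorem 3.1, applied to a countable determining class of functions $\psi$. $\square$
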